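# Risk Concentration and Diversification: A Types Theorem for Capital Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capital of a portfolio is often computed from the stand-alone capitals of its parts by a fixed formula. For two independent, non-negative and unbounded losses we determine all formulas that can become exact as the confidence level tends to one. The distributions may differ, and no regularity is assumed. Under Value-at-Risk there are exactly four families of limits. Under Expected Shortfall, with finite means, there are exactly two. Unless the limit is piecewise linear, its existence forces regular variation, and we find its precise domain of attraction. In particular, for any number of such losses, the square-root formula is asymptotically exact for all portfolios and subportfolios if and only if all tails have the form $x^{-2}L_k(x)$ or all have the form $\exp(-x^2L_k(x))$, with $L_k$ slowly varying.

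## 1 Introduction

Banks and insurers commonly measure capital in two steps. Each risk is assessed on its own, and the results are then combined by a formula that grants a diversification benefit. The best-known instance is the square-root formula of Solvency II. It is motivated by elliptical models and can be unreliable outside them; see for instance Pfeifer and Strassburger (2008) and Scholl and Paulusch (2026). Since regulatory confidence levels are close to one, it is natural to ask which formulas can be justified at least asymptotically, and for which losses.

For a loss $X$ with distribution function $F$ and tail $\overline F=1-F$, let
$$\mathrm{VaR}_\alpha(X)=F^{\leftarrow}(\alpha)=\inf\{x:F(x)\ge\alpha\},\qquad \mathrm{ES}_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1F^{\leftarrow}(u)\,du .$$
We write $\varrho$ for either risk measure. **Throughout, the losses $X_1,\dots,X_n$, $n\ge2$, are independent, non-negative and unbounded. Whenever $\varrho=\mathrm{ES}$, they have finite means.**

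For iid losses with $\overline F\in RV_{-1/\xi}$, the risk concentration satisfies
$$C(\alpha)=\frac{\mathrm{VaR}_\alpha(\sum_kX_k)}{\sum_k\mathrm{VaR}_\alpha(X_k)}\to n^{\xi-1},\qquad\alpha\to1. \tag{1}$$
Degen et al. (2010) found the rate of convergence in (1) under second-order conditions. For dependent risks see Barbe et al. (2006), Embrechts et al. (2009) and Das and Kratz (2020). For rapidly varying tails see Mitra and Resnick (2009), and for heterogeneous tails Chen et al. (2026). These works assume a tail model and derive the diversification effect. We study the converse problem, in which only the existence of a limit is assumed.

With fixed exposures, a risk with a lighter tail typically disappears from the limit. An aggregation formula, however, takes stand-alone capitals as its input. We therefore fix these capitals $a_1,\dots,a_n$ and consider
$$\phi_\alpha(a_1,\dots,a_n)=\varrho_\alpha\Big(\sum_{k=1}^n a_k\frac{X_k}{\varrho_\alpha(X_k)}\Big). \tag{2}$$
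The risk concentration of this portfolio is $\phi_\alpha(\mathbf a)/\sum_ka_k$. For iid losses and equal capitals, under VaR, it is $C(\alpha)$.

**Example 1.1.** Suppose that two risks each require one unit of capital. As $\alpha\to1$, their joint capital tends to the following values; see Section 4.

| $X_1$ | $X_2$ | VaR | ES |
|---|---|---|---|
| Pareto, $\xi=1/2$ | Pareto, $\xi=1/2$ | $\sqrt2$ | $\sqrt2$ |
| half-normal | half-normal | $\sqrt2$ | $\sqrt2$ |
| Pareto, $\xi=1/2$ | half-normal | $1$ | $5/4$ |
| Gompertz | lognormal | $3/2$ | $3/2$ |

Thus two very different models lead to the square-root formula, while a portfolio containing one of each does not.

Our main results, Theorems 3.1 and 3.2, list all finite limits of (2) for $n=2$. They also give necessary and sufficient conditions for attraction to every limit that is not piecewise linear. For the aggregation of two independent risks they play the role that the Fisher–Tippett–Gnedenko theorem plays for maxima. To the best of our knowledge, the classification and the necessity statements are new.

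For risk management, the message is that regular variation cannot be avoided in this setting. Whoever relies on an asymptotically exact formula that is not piecewise linear has implicitly chosen one of two tail models, and the formula fixes its indices.

Section 2 introduces the tail classes and the candidate limits. Section 3 contains the main results and Section 4 their applications. The proofs of the main results are given in the Appendix.

## 2 Preliminaries

We write $U_k(t)=F_k^{\leftarrow}(1-1/t)$ for the tail quantile function of $X_k$, and $RV_\gamma$ for the functions that vary regularly at infinity with index $\gamma$. Our reference for regular variation is Bingham et al. (1987).

### 2.1 Pareto-type and Weibull-type losses

**Definition 2.1.** For $\xi\ge0$, we write $X_k\in\mathcal P(\xi)$ if $U_k\in RV_\xi$. For $\beta>0$, we write $X_k\in\mathcal W(\beta)$ if $r\mapsto U_k(e^r)$ belongs to $RV_\beta$.

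For $\xi>0$ the first condition means $\overline F_k\in RV_{-1/\xi}$. The second means $-\log\overline F_k\in RV_{1/\beta}$. Note that $\mathcal W(\beta)\subset\mathcal P(0)$. By Karamata's Theorem, $\mathrm{ES}_\alpha(X_k)\sim\mathrm{VaR}_\alpha(X_k)/(1-\xi)$ if $X_k\in\mathcal P(\xi)$ and $\xi<1$.

### 2.2 Aggregation rules

**Definition 2.2.** The losses *obey the rule* $\phi$ under $\varrho$ if $\phi_\alpha(\mathbf a)\to\phi(\mathbf a)<\infty$ as $\alpha\to1$, for every $\mathbf a\in(0,\infty)^n$.

Each $\phi_\alpha$ is non-decreasing, homogeneous of degree one and at least $\max_ka_k$. A rule inherits these properties. They imply that it is continuous on $(0,\infty)^n$ and that the convergence is locally uniform there.

For vectors $\boldsymbol\xi$ and $\boldsymbol\beta$ with positive entries, define
$$\phi^{\mathrm I}_{\boldsymbol\xi}(\mathbf a)=z\quad\text{where}\quad\sum_k(a_k/z)^{1/\xi_k}=1,$$
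$$\phi^{\mathrm{II}}_{\boldsymbol\beta}(\mathbf a)=\max\Big\{\sum_ka_ks_k^{\beta_k}:\ s_k\ge0,\ \sum_ks_k=1\Big\}.$$

**Definition 2.3 (The four types).** A function of $(a,b)\in(0,\infty)^2$ is of

- *type I* if it equals $\phi^{\mathrm I}_{\xi_1,\xi_2}$;
- *type II* if it equals $\phi^{\mathrm{II}}_{\beta_1,\beta_2}$ with $\beta_1\wedge\beta_2<1$;
- *type III* if it equals $a\vee(\theta a+b)$ or $b\vee(a+\theta b)$ with $0\le\theta\le1$;
- *type IV* if it equals $(\theta a)\vee b$ or $a\vee(\theta b)$ with $\theta>1$.

We call the piecewise linear types III and IV *degenerate*. They include $a\vee b$ and $a+b$.

**Proposition 2.4.** *A function of type I or II determines its parameters within that type. The only degenerate one is $\phi^{\mathrm I}_{1,1}=a+b$. The functions belonging to both types are*
$$\phi^{\mathrm I}_{\xi,\xi}=\phi^{\mathrm{II}}_{1-\xi,1-\xi}=(a^{1/\xi}+b^{1/\xi})^\xi,\qquad0<\xi<1 .$$

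**Proposition 2.5.**

*(i) If $X_k\in\mathcal P(\xi_k)$ with $\xi_k>0$ for all $k$, the losses obey $\phi^{\mathrm I}_{\boldsymbol\xi}$ under VaR.*

*(ii) If $X_k\in\mathcal W(\beta_k)$ for all $k$, they obey $\phi^{\mathrm{II}}_{\boldsymbol\beta}$ under VaR and under ES.*

*(iii) If $X_k\in\mathcal P(\xi_k)$ with $0\le\xi_k<1$ for all $k$, and at most one $\xi_k$ is zero, they obey $\phi^{\mathrm{II}}_{1-\xi_1,\dots,1-\xi_n}$ under ES.*

Both propositions are proved in the Appendix. The mechanisms behind Proposition 2.5 are classical. Part (i) is the principle of a single large loss; see Feller (1971), Section VIII.8. For sums of Weibull-like variables see Rootzén (1987), Balkema et al. (1993), Malevergne and Sornette (2004) and Asmussen et al. (2017).

### 2.3 Deny's equation

We need the following special case of a theorem of Deny (1960); see also Lau and Rao (1984).

**Proposition 2.6.** *Let $0<\kappa<1$, and let $\sigma,\tau>0$ have an irrational ratio. If $\psi:\mathbb R\to[0,\infty)$ is locally integrable and $\psi(z)=(1-\kappa)\psi(z+\sigma)+\kappa\psi(z-\tau)$ for all $z$, then $\psi(z)=c_0+c_1e^{\gamma z}$ almost everywhere, for some $c_0,c_1\ge0$ and $\gamma\in\mathbb R$.*

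## 3 Main results

**Theorem 3.1 (Value-at-Risk).**

*(i) The rules obeyed under VaR by pairs of independent, non-negative, unbounded losses are exactly the functions of types I, II, III and IV.*

*(ii) Such a pair obeys a non-degenerate rule $\phi$ if and only if one of the following holds:*

- *$\phi=\phi^{\mathrm I}_{\xi_1,\xi_2}$, $X_1\in\mathcal P(\xi_1)$ and $X_2\in\mathcal P(\xi_2)$;*
- *$\phi=\phi^{\mathrm{II}}_{\beta_1,\beta_2}$, $X_1\in\mathcal W(\beta_1)$ and $X_2\in\mathcal W(\beta_2)$.*

**Theorem 3.2 (Expected Shortfall).**

*(i) The rules obeyed under ES by pairs of independent, non-negative, unbounded losses with finite means are exactly the functions of types II and III.*

*(ii) Such a pair obeys the type II rule $\phi^{\mathrm{II}}_{\beta_1,\beta_2}$ if and only if one of the following holds:*

- *$\beta_1,\beta_2\le1$, $X_1\in\mathcal P(1-\beta_1)$ and $X_2\in\mathcal P(1-\beta_2)$;*
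- *$X_1\in\mathcal W(\beta_1)$ and $X_2\in\mathcal W(\beta_2)$.*

*Proof.* See Appendix. □

The two alternatives reflect two ways of producing an event of small probability $p$. Either one of the losses is large, and $p$ splits into a sum, or both are large, and $p$ splits into a product. For general distributions these mechanisms can alternate as $p\to0$. We show that convergence to a non-degenerate rule prevents this. Both mechanisms then lead to the same functional equation, once at zero and once at infinity, and its relevant solutions are powers.

For larger portfolios it is enough to examine pairs.

**Addendum.** *Suppose that each pair $(X_k,X_{k+1})$, $1\le k<n$, obeys a non-degenerate rule under VaR. Then either $X_k\in\mathcal P(\xi_k)$ with $\xi_k>0$ for all $k$, or $X_k\in\mathcal W(\beta_k)$ for all $k$. The whole portfolio obeys $\phi^{\mathrm I}_{\boldsymbol\xi}$ or $\phi^{\mathrm{II}}_{\boldsymbol\beta}$, respectively.*

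This follows from Theorem 3.1 and Proposition 2.5, because $\mathcal P(\xi)$ and $\mathcal W(\beta)$ are disjoint for $\xi>0$.

**Remarks.**

i) The hypothesis is convergence for every ratio of stand-alone capitals. We make no claim about convergence for a single ratio. We show that all degenerate rules occur, but do not describe their domains of attraction.

ii) Unboundedness is needed. Let $X_1$ have right endpoint 1 and let $X_2\in\mathcal P(\xi)$, $\xi>0$. Conditioning on $X_1$ gives the VaR rule $\inf\{z>a:\mathbb E[(b/(z-aX_1))^{1/\xi}]\le1\}$, which involves the entire distribution of $X_1$.

## 4 Examples

We begin with power rules. The case $\xi=1/2$ is the square-root formula for uncorrelated risks.

**Corollary 4.1.** *Let $0<\xi<1$ and let $\varrho$ be VaR or ES. Then $\phi_\alpha(\mathbf a)\to(\sum_ka_k^{1/\xi})^\xi$ for all $\mathbf a\in[0,\infty)^n$ if and only if either $\overline F_k\in RV_{-1/\xi}$ for all $k$, or $-\log\overline F_k\in RV_{1/(1-\xi)}$ for all $k$.*

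*Proof.* By Theorems 3.1 and 3.2 and Proposition 2.4, every pair lies in $\mathcal P(\xi)$ or in $\mathcal W(1-\xi)$, and these classes are disjoint. Sufficiency follows from Proposition 2.5. □

The next corollary shows that the form of the limit in (1) is forced.

**Corollary 4.2.** *If two iid losses obey a rule under VaR, it is $(a^{1/\xi}+b^{1/\xi})^\xi$ for some $\xi\ge0$, read as $a\vee b$ for $\xi=0$. If $\xi\notin\{0,1\}$, then either $\overline F\in RV_{-1/\xi}$, or $\xi<1$ and $-\log\overline F\in RV_{1/(1-\xi)}$. In both cases (1) holds for every $n$.*

*Proof.* The rule is symmetric, and the only symmetric degenerate rules are $a\vee b$ and $a+b$. Apply Theorem 3.1 and Propositions 2.4 and 2.5. □

**Corollary 4.3 (Non-diversification).** *Suppose that $(X_1,X_2)$ obeys a rule $\phi$ under VaR which is not of type IV. Then $\phi(a,b)>a+b$ for some $a,b$ if and only if $X_k\in\mathcal P(\xi_k)$ with $\xi_1,\xi_2>0$ and $\xi_1\vee\xi_2>1$.*

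*Proof.* Types II and III are bounded by $a+b$, and so is type I when $\xi_1,\xi_2\le1$. If $\xi_1>1$, then $\phi^{\mathrm I}_{\boldsymbol\xi}(a,1)>1+a$ for small $a$, by (A.1) below. The case $\xi_2>1$ is symmetric. □

In the examples we put $p=1-\alpha=e^{-r}$, $Y_1=aX_1/\mathrm{VaR}_\alpha(X_1)$ and $Y_2=bX_2/\mathrm{VaR}_\alpha(X_2)$. We use the elementary bound
$$\mathbb P(Y_1+Y_2>z+\varepsilon)\le\mathbb P(Y_1>z)+\mathbb P(Y_2>z)+\mathbb P(Y_1>\varepsilon)\,\mathbb P(\varepsilon<Y_2\le z). \tag{3}$$

**Example 4.4 (Pareto and half-normal).** Let $X_1\in\mathcal P(1/2)$ and let $X_2$ be half-normal, so that $X_2\in\mathcal W(1/2)$. For $z>b$, the right side of (3) is $p(a/z)^2+o(p)$. Hence the VaR rule is $a\vee b$. By Proposition 2.5(iii), the ES rule is $\phi^{\mathrm{II}}_{1/2,1}$. It equals $b+a^2/(4b)$ for $a\le2b$, and $a$ otherwise.

**Example 4.5 (Type III).** Write $R_k(r)=\mathrm{VaR}_{1-e^{-r}}(X_k)$. Let $X_1$ be Gompertz, with $R_1(r)=\log(1+r)$, and suppose that $(\log R_2)'(r)\sim cr^{-\theta}$ with $c>0$ and $0<\theta<1$. One such choice is $R_2(r)=\exp(r^{1-\theta})$. Every lognormal distribution qualifies, with $\theta=1/2$. For $0<\tau<1$,
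$$\frac{R_1(r^\tau)}{R_1(r)}\to\tau,\qquad\frac{R_2(r-r^\tau)}{R_2(r)}\to\begin{cases}1,&\tau<\theta,\\0,&\tau>\theta.\end{cases}$$
By monotonicity,
$$\sup_{0\le s\le r}\Big(a\frac{R_1(s)}{R_1(r)}+b\frac{R_2(r-s)}{R_2(r)}\Big)\to a\vee(\theta a+b).$$
Since $R_k(r+d)\sim R_k(r)$ for each $d$, Lemma A.1 shows that this limit is the VaR rule. In the same way, two exponential losses give $\theta=0$ and two Gompertz losses give $\theta=1$. All these losses lie in $\mathcal P(0)$, where ES is asymptotic to VaR, so the calculation also holds under ES.

**Example 4.6 (Type IV).** Let $\theta>1$, let $X_1$ be standard exponential, and let $\overline F_2(x)=(\log x)^{-1/(\theta-1)}$ for $x\ge e$. For fixed $z>0$,
$$\mathbb P(Y_1>z)=p^{z/a},\qquad\mathbb P(Y_2>z)=p-\frac{\log(z/b)}{\theta-1}\,p^\theta+o(p^\theta).$$
If $z<(\theta a)\vee b$, then $\mathbb P(Y_1\vee Y_2>z)>p$ for small $p$. If $z>(\theta a)\vee b$, the first and last terms on the right of (3) are $o(p^\theta)$, so that side is eventually below $p$. Hence the VaR rule is $(\theta a)\vee b$. In the limit, an arbitrarily small share of capital in $X_2$ multiplies the capital of $X_1$ by $\theta$.

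## Appendix

Adding independent uniform $(0,1)$ variables to the losses changes $\varrho_\alpha(\sum w_kX_k)$ by at most $\sum w_k$. Since $\varrho_\alpha(X_k)\to\infty$, this affects neither the rule nor the classes $\mathcal P$ and $\mathcal W$. We therefore assume that the losses are positive and that their distribution functions are continuous.

### A.1 The direct statements

*Proof of Proposition 2.4.* As $a\downarrow0$,
$$\phi^{\mathrm I}_{\boldsymbol\xi}(a,1)-1\sim\xi_2a^{1/\xi_1},\qquad\phi^{\mathrm{II}}_{\boldsymbol\beta}(a,1)-1\sim(1-\beta_1)\Big(\frac{\beta_1}{\beta_2}\Big)^{\beta_1/(1-\beta_1)}a^{1/(1-\beta_1)}, \tag{A.1}$$
where the second relation requires $\beta_1<1$. It holds because the maximizing $s$ tends to zero, where $(1-s)^{\beta_2}=1-(\beta_2+o(1))s$. If $\beta_1\ge1$, then $\phi^{\mathrm{II}}_{\boldsymbol\beta}(a,1)=1$ for small $a$.

These relations and their analogues for $b\downarrow0$ determine the parameters. They also exclude piecewise linearity, except for $\phi^{\mathrm I}_{1,1}$. If $\phi^{\mathrm I}_{\boldsymbol\xi}=\phi^{\mathrm{II}}_{\boldsymbol\beta}$, they give $\beta_k=1-\xi_k$ and $(\xi_2/\xi_1)^{\xi_1}(\beta_2/\beta_1)^{\beta_1}=1$. This is the equality case of the weighted arithmetic–geometric mean inequality, so $\xi_1=\xi_2$. The stated identity follows from Hölder's inequality. □

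Put $R_k(r)=\varrho_{1-e^{-r}}(X_k)$ for $r>0$, and $R_k(0)=0$. These functions are non-decreasing and left-continuous. For integrable $Y\ge0$ and $h>0$ we have the standard formulas
$$p\,\mathrm{ES}_{1-p}(Y)=\sup\{\mathbb E[Y;B]:\mathbb P(B)\le p\}, \tag{A.2}$$
$$\mathrm{ES}_{1-e^{-r}}(Y)=\int_0^\infty\mathrm{VaR}_{1-e^{-r-u}}(Y)e^{-u}du\le\mathrm{VaR}_{1-e^{-r-h}}(Y)+e^{-h}\,\mathrm{ES}_{1-e^{-r-h}}(Y). \tag{A.3}$$

**Lemma A.1.** *Let $w_k>0$, $S=\sum w_kX_k$ and $J(r)=\sup\{\sum w_kR_k(s_k):s_k\ge0,\ \sum s_k=r\}$. For every $\varepsilon>0$ there is $d>0$, depending only on $\varepsilon$ and $n$, such that*
$$J(r)\le\varrho_{1-e^{-r}}(S)\le(1+\varepsilon)J(r+d),\qquad r>0 .$$

*Proof.* Write $X_k=F_k^{\leftarrow}(1-e^{-E_k})$ with independent standard exponential $E_k$, and let $\sum s_k=r$. Under ES, the lower bound follows from (A.2) with $B=\{E_k>s_k\text{ for all }k\}$. Under VaR, let $\lambda<1$. The event $\{E_k>\lambda s_k\text{ for all }k\}$ has probability greater than $e^{-r}$, and on it $S\ge\sum w_kR_k(\lambda s_k)$. Let $\lambda\uparrow1$.

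For the upper bound under VaR, take an integer $N\ge n/\varepsilon$, and put $d=n\log(N+1)$ and $z=J(r+d)$. If $S>(1+\varepsilon)z$, rounding down gives $j_k\in\{0,\dots,N\}$ with $\sum j_k\ge N$ and $w_kX_k>j_kz/N$ for all $k$. For such a vector, write $\mathbb P(w_kX_k>j_kz/N)=e^{-s_k}$. Then $\sum s_k\ge r+d$. Otherwise we could choose $s_k'>s_k$ with sum $r+d$, and the inequalities $w_kR_k(s'_k)>j_kz/N$ would give $J(r+d)>z$. Hence
$$\mathbb P(S>(1+\varepsilon)z)\le(N+1)^ne^{-r-d}=e^{-r}.$$

Under ES, apply (A.3) to $S$. Its first term is at most $(1+\varepsilon)J(r+h+d)$, since VaR is bounded by ES. Its second term is at most $ne^{-h}J(r+h)$, by subadditivity. Take $h$ large and adjust $\varepsilon$ and $d$. □

**Lemma A.2.** *Let $\varrho=\mathrm{ES}$, $p=e^{-r}$, $Y_k=X_k/R_k(r)$ and $I_k(p)=p\,\mathrm{ES}_{1-p}(X_k)$, with $I_k(0)=0$. Put*
$$G_p(\mathbf a)=\sup\Big\{\sum_k a_k\frac{I_k(p_k)}{I_k(p)}:\ p_k\ge0,\ \sum_k p_k=p\Big\}.$$
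*Then*
$$0\le\phi_{1-p}(\mathbf a)-G_p(\mathbf a)\le\max_ka_k\sum_{j<k}\mathrm{ES}_{1-p}(Y_j\wedge Y_k). \tag{A.4}$$
*Moreover, for fixed $h,\varepsilon>0$, all sufficiently large $r$ and $j\neq k$,*
$$R_j(r-h)\le\varepsilon R_j(r)\quad\Longrightarrow\quad\mathrm{ES}_{1-p}(Y_j\wedge Y_k)\le2\varepsilon. \tag{A.5}$$

*Proof.* For the lower bound, apply (A.2) to the union of the upper tail events of the $X_k$ with probabilities $p_k$. For the upper bound, use $\sum y_k\le\max y_k+\sum_{j<k}y_j\wedge y_k$, and split the event $B$ in (A.2) according to which $a_kY_k$ is largest.

The hypothesis of (A.5) gives $\mathbb P(Y_j>\varepsilon)\le e^hp$, and then $\mathbb E[Y_j;Y_j>\varepsilon]\le e^hp\varepsilon$ by (A.2). By (A.2) and independence,
$$\mathrm{ES}_{1-p}(Y_j\wedge Y_k)\le\varepsilon+p^{-1}\mathbb E[Y_j;Y_j>\varepsilon]\,\mathbb P(Y_k>\varepsilon)\le\varepsilon+e^h\varepsilon\,\mathbb P(Y_k>\varepsilon).$$
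The last probability tends to zero. □

*Proof of Proposition 2.5.* (i) Let $Y_k=a_kX_k/U_k(1/p)$. Then $\mathbb P(Y_k>z)\sim p(a_k/z)^{1/\xi_k}$, and the probability that two of the $Y_k$ exceed a fixed $\varepsilon$ is $O(p^2)$. Hence $\mathbb P(\sum Y_k>z)\sim p\sum(a_k/z)^{1/\xi_k}$, which gives the claim.

(ii) By monotonicity, $R_k(sr)/R_k(r)\to s^{\beta_k}$ uniformly for $s\in[0,2]$. Apply Lemma A.1.

(iii) The function $I_k$ varies regularly at zero with index $1-\xi_k$, so $G_p$ converges to the stated rule. In each pair one index $j$ has $\xi_j>0$, and $R_j(r-h)/R_j(r)\to e^{-h\xi_j}$. By (A.5), the error in (A.4) tends to zero. □

### A.2 A functional equation

The following lemma is the core of the argument. The strategy of deriving convexity from monotonicity and then differentiating is known from the functional equations of utility theory; see Aczél et al. (2001). Here only the value of a maximum is given, and concavity is obtained in a different way.

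Call $v:[0,\infty)\to[0,\infty)$ *admissible* if it is non-decreasing and right-continuous, vanishes exactly at zero, and satisfies, for some $K>1$,
$$K^{-1}\lambda^{1/K}\le\frac{v(\lambda r)}{v(r)}\le K\lambda^K,\qquad r>0,\ \lambda\ge1. \tag{A.6}$$
Admissible functions are upper semicontinuous, so the maxima below are attained.

**Lemma A.3.** *Let $v_1,v_2$ be admissible. Suppose that, for all $a,b>0$,*
$$\phi(a,b)=\max_{0\le s\le r}\Big(a\frac{v_1(s)}{v_1(r)}+b\frac{v_2(r-s)}{v_2(r)}\Big)$$
*does not depend on $r>0$, and that $\phi(1,1)>1$. Then $v_k(r)=c_kr^{\gamma_k}$ with $c_k,\gamma_k>0$.*

*Proof. Step 1: the $v_k$ are strictly increasing.* Suppose that $v_2(r_0-s_0)=v_2(r_0)$ with $0<s_0<r_0$. Then $\phi(a,1)\ge\theta a+1$, where $\theta=v_1(s_0)/v_1(r_0)>0$. For any $r$, a maximizer $s$ for the weights $(a,1)$ therefore satisfies $v_1(s)\ge\theta v_1(r)$ and $v_2(r-s)\ge(1-a)v_2(r)$. By (A.6), $s\ge cr$ for some $c\in(0,1)$ independent of $a$ and $r$. Letting $a\downarrow0$ gives $v_2((1-c)r)=v_2(r)$ for all $r$, contrary to (A.6). The argument for $v_1$ is symmetric.

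*Step 2: passing to logarithms.* The function $\phi$ is convex and homogeneous. Hence there is an uncountable set $D$ of values $b$ such that $\phi(1,b)>1\vee b$ and $\phi$ is differentiable at $(1,b)$. Fix $b\in D$ and let $(x,y)=\nabla\phi(1,b)$. The two ratios at a maximizer form a subgradient of $\phi$. Thus every $r>0$ can be written as $r=s+t$ with
$$v_1(s)=x\,v_1(s+t),\qquad v_2(t)=y\,v_2(s+t). \tag{A.7}$$
Since $x,y\le1$ and $x+by>1\vee b$, we have $x,y>0$. Hence $s,t>0$, and $x<1$ by Step 1.

Put $A_k=\log v_k$ and $\lambda=by/x$. For arbitrary $s,t>0$, the inequality $\log u\le u-1$ gives
$$x\log\frac{v_1(s)}{xv_1(s+t)}+by\log\frac{v_2(t)}{yv_2(s+t)}\le\frac{v_1(s)}{v_1(s+t)}+b\frac{v_2(t)}{v_2(s+t)}-\phi(1,b)\le0 .$$
Therefore
$$A_1(s)+\lambda A_2(t)\le A_1(s+t)+\lambda A_2(s+t)+\log x+\lambda\log y, \tag{A.8}$$
with equality if and only if (A.7) holds.

*Step 3: the $A_k$ are concave.* For $L>0$, the functions $A_1(s)-Ls$ and $\lambda A_2(t)-Lt$ attain their maxima on $(0,\infty)$, by (A.6). Any pair of maximizers $(s,t)$ maximizes the left side of (A.8) among pairs with the same sum. It therefore satisfies (A.7). By Step 1, (A.7) determines $s$ from $t$ and $t$ from $s$. So both maximizers are unique.

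By uniqueness and upper semicontinuity, they depend continuously on $L$. They tend to $0$ as $L\to\infty$. They tend to $\infty$ as $L\to0$, because the $A_k$ are unbounded. Hence each of them takes every positive value. Thus $A_1$ and $A_2$ have a supporting line from above at every point, and are concave.

*Step 4: a linear equation.* Now $A_1$ is a homeomorphism from $(0,\infty)$ onto $\mathbb R$. Put $\sigma=-\log x>0$. For given $r$, the point $s$ in (A.7) is $s(r)=A_1^{-1}(A_1(r)-\sigma)$. By (A.8),
$$h\mapsto A_1(r+h)+\lambda A_2(r+h)-A_1(s(r)+h)$$
has a minimum at zero. Hence $A_1'(s(r))=A_1'(r)+\lambda A_2'(r)$ outside a countable set. For right derivatives this holds everywhere, by right-continuity. With $\psi=A_1'\circ A_1^{-1}$ and $\chi=A_2'\circ A_1^{-1}$ we get
$$\psi(z-\sigma)-\psi(z)=\lambda\chi(z),\qquad z\in\mathbb R. \tag{A.9}$$
The functions $\psi$ and $\chi$ are positive and do not depend on $b$. Moreover, $\psi$ decreases to zero, by (A.6).

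The number $\sigma$ determines $\lambda$ through (A.9) and $y$ through (A.7). It therefore determines $b=\lambda x/y$. As $D$ is uncountable, two of its elements give values $\sigma<\sigma'$ with irrational ratio. Let $\lambda,\lambda'$ be the corresponding constants. By (A.9), $\kappa=\lambda/\lambda'$ lies in $(0,1]$ and
$$\psi(z)=(1-\kappa)\psi(z+\sigma)+\kappa\psi\big(z-(\sigma'-\sigma)\big).$$
Here $\kappa\ne1$, because $\psi$ is not periodic. Proposition 2.6 and $\psi(\infty)=0$ give $\psi(z)=ce^{-z/\gamma_1}$ with $c,\gamma_1>0$. So $v_1^{1/\gamma_1}$ has a constant derivative, and it vanishes at zero. By symmetry, $v_2$ is a power as well. □

### A.3 The asymptotic equation

Fix $\omega\in\{0,\infty\}$. A *profile* is a non-decreasing function $V$, defined on $[0,1)$ if $\omega=0$ and on $[0,\infty)$ if $\omega=\infty$, which vanishes exactly at zero and satisfies $V(r)\to\omega$ as $r\to\omega$.

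A profile has *positive increase* if $V(mr)\ge\kappa V(r)$ near $\omega$ for some $m,\kappa>1$. It has *bounded increase* if $V(mr)\le\kappa V(r)$ near $\omega$ for some $m,\kappa>1$. If it has both, iteration gives (A.6) for $r$ and $\lambda r$ near $\omega$.

For two profiles and a continuous non-decreasing function $\Psi$ on $[0,\infty)^2$, put
$$M_\Psi(t,r)=\sup_{0\le s\le t}\Psi\Big(\frac{V_1(s)}{V_1(r)},\frac{V_2(t-s)}{V_2(r)}\Big).$$
For $\Psi(x,y)=ax+by$ we write $H_r(a,b)=M_\Psi(r,r)$.

**Lemma A.4.** *Let $V_1,V_2$ have positive and bounded increase. Every sequence tending to $\omega$ has a subsequence $r_j$ along which $V_k(r_j\,\cdot)/V_k(r_j)$ converges to an admissible function $v_k$ at its continuity points, $k=1,2$. Define $m_\Psi$ from $v_1,v_2$ as $M_\Psi$ was defined from $V_1,V_2$. If*
$$\limsup_{r\to\omega}M_\Psi((1-\delta)r,r)\le c\le\liminf_{r\to\omega}M_\Psi((1+\delta)r,r)\qquad\text{for all }\delta\in(0,1), \tag{A.10}$$
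*then $m_\Psi(r,r)=c$ for every $r>0$.*

*Proof.* The first claim follows from Helly's selection theorem. Let $r$ be a continuity point of both limits. If $s\le t<r$, choose continuity points $s_1>s$ and $s_2>t-s$ with $s_1+s_2<r$. The first inequality in (A.10) then gives $m_\Psi(t,r)\le c$.

Next, $s_j\to s$ implies $\limsup V_k(r_js_j)/V_k(r_j)\le v_k(s)$, by right-continuity. Applying this to near-maximizers, the second inequality in (A.10) gives $m_\Psi(t,r)\ge c$ for $t>r$.

Now let $r>0$ be arbitrary and let $r<r'<t$, where $r'$ is a continuity point. Then
$$m_\Psi(r,r')\le c\le m_\Psi(t,r')\le m_\Psi(t,r).$$
As $t\downarrow r$, both outer terms tend to $m_\Psi(r,r)$, by right-continuity and upper semicontinuity. □

**Lemma A.5.** *Let $V_1,V_2$ be left-continuous profiles and let $\phi$ be a positive function on $(0,\infty)^2$. Suppose that, for every $\varepsilon>0$ and every compact $S\subset(0,\infty)^2$:*

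*(a) $H_r\le(1+\varepsilon)\phi$ on $S$ for all $r$ near $\omega$;*

*(b) whenever $h\le r$ are both near $\omega$, there is $t\in(r,r+h]$ with $H_t\ge(1-\varepsilon)\phi$ on $S$.*

*Then either $\phi$ is of type III, or $\phi=\phi^{\mathrm{II}}_{\beta_1,\beta_2}$ is of type II and $V_k$ varies regularly at $\omega$ with index $\beta_k$.*

*Proof.* The function $\phi$ is a pointwise limit of functions $H_t$. It is therefore convex and homogeneous, with $a\vee b\le\phi\le a+b$ and with gradients in $[0,1]^2$.

Let $(x,y)$ be the gradient at a point of differentiability, and apply (a) and (b) on a neighbourhood of that point. As $\varepsilon\to0$, the pairs of ratios that nearly attain $H_t$ there can accumulate only at a subgradient of $\phi$, that is, at $(x,y)$. Hence, for each $\eta>0$ and all $h\le r$ near $\omega$, there are $t\in(r,r+h]$ and $s\in[0,t]$ with
$$V_1(s)\ge(x-\eta)V_1(t),\qquad V_2(t-s)\ge(y-\eta)V_2(t). \tag{A.11}$$

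Assume that $\phi$ is not of type III. Put $\theta=\inf_{a>0}(\phi(a,1)-1)/a\in[0,1]$, so that $\phi\ge a\vee(\theta a+b)$. If every gradient had $y=0$ or $x\le\theta$, Euler's identity $\phi=ax+by$ would give equality. So we can fix a gradient with $y>0$ and $x>\theta$.

*Positive increase.* Choose $\theta<x'<x''<x$. There are $a>0$ and $y'\in(0,1)$ with $ax'+y'>\phi(a,1)$. By (a), for $r$ near $\omega$ and $h\le r$,
$$V_1(h)\ge x'V_1(r)\quad\Longrightarrow\quad V_2(r-h)\le y'V_2(r). \tag{A.12}$$
Fix an integer $m$ with $(y')^m<y/2$. For $h$ near $\omega$, let $r^*=\max\{r:x'V_1(r)\le V_1(h)\}$. Then $r^*\ge h$, and $r^*\to\omega$ as $h\to\omega$. By (A.11) there are $t\in(r^*,r^*+h]$ and $s\le t$ with $V_1(s)\ge x''V_1(t)$ and $V_2(t-s)\ge\frac y2V_2(t)$.

Suppose that $s\ge(m+1)h$. Then $0\le t-s\le r^*-mh$. Applying (A.12) at $r^*,r^*-h,\dots,r^*-(m-1)h$ gives $V_2(t-s)\le(y')^mV_2(r^*)<\frac y2V_2(t)$, a contradiction. Hence
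$$V_1((m+1)h)\ge V_1(s)\ge x''V_1(t)>\frac{x''}{x'}V_1(h).$$
So $V_1$ has positive increase. By symmetry, so has $V_2$.

*Bounded increase.* Use (A.11) with $\eta=(x\wedge y)/2$. Positive increase gives $c\in(0,1)$ such that necessarily $s\ge ct$ and $t-s\ge ct$. Take $h=cr$. Then both $s$ and $t-s$ are at most $(1-c^2)r$, so $V_k((1-c^2)r)\ge\eta V_k(r)$ for $k=1,2$.

*Conclusion.* Conditions (a) and (b) imply (A.10) for $\Psi=ax+by$, with constant $\phi(a,b)$. Also $\phi(1,1)>1$, since $\phi\ne a\vee b$. By Lemmas A.4 and A.3, every pair of subsequential limits has the form $v_k(r)=r^{\beta_k}$; the constants are one by continuity at $r=1$. Hence $\phi=\phi^{\mathrm{II}}_{\beta_1,\beta_2}$, and $\phi(1,1)>1$ forces $\beta_1\wedge\beta_2<1$. By Proposition 2.4 the exponents do not depend on the subsequence, which proves regular variation. □

### A.4 Separating the two mechanisms

From now on, $(X_1,X_2)$ obeys a rule $\phi$ and $Z=R_1R_2$. The mechanisms are distinguished by the condition
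$$\sup_{h>0}\ \limsup_{r\to\infty}\frac{Z(r+h)}{Z(r)}<\infty. \tag{A.13}$$

**Lemma A.6.** *Under VaR or ES, (A.13) implies that either $\phi$ is of type III, or $\phi=\phi^{\mathrm{II}}_{\beta_1,\beta_2}$ is of type II and $X_k\in\mathcal W(\beta_k)$.*

*Proof.* We apply Lemma A.5 with $V_k=R_k$ and $\omega=\infty$. Condition (a) follows from the lower bound in Lemma A.1.

For (b), take $\varepsilon$ and $d$ as in Lemma A.1, and choose $N$ such that $(1+\varepsilon)^N$ exceeds the supremum in (A.13). For large $r$, some $t\in\{r+d,\dots,r+Nd\}$ satisfies $Z(t)\le(1+\varepsilon)Z(t-d)$. The same inequality then holds for each $R_k$. The upper bound in Lemma A.1 gives $\phi_\alpha\le(1+\varepsilon)^2H_t$ for $\alpha=1-e^{-(t-d)}$. This proves (b).

It remains to note that, under ES, regular variation of $R_k$ and (A.3) imply $\mathrm{VaR}_{1-e^{-r}}(X_k)\sim R_k(r)$. □

Recall that a tail is *dominatedly varying* if $\liminf_{x\to\infty}\overline F(2x)/\overline F(x)>0$.

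**Lemma A.7.** *Let $\varrho=\mathrm{VaR}$, and suppose that $\phi$ is not of the form $(\theta a)\vee b$ with $\theta\ge1$. Then (A.13) holds or $\overline F_1$ is dominatedly varying.*

*Proof.* There are $0<\sigma<\sigma'$ and $\tau,\tau'>0$ with
$$\phi(e^{-\sigma},e^{-\tau})<1<\phi(e^{-\sigma'},e^{-\tau'}).$$
Indeed, let $1/\theta=\sup\{x:\phi(x,y)<1\text{ for some }y\}\in(0,1]$. The set $\{\phi<1\}$ lies in $(0,1/\theta]\times(0,1)$. If no such numbers existed, we would have $\phi\le1$ on $(0,1/\theta)\times(0,1)$, and hence $\phi=(\theta a)\vee b$. Choose an integer $\nu$ so large that $L=\nu\tau'\ge\tau$ and $\phi(e^{-\sigma'},e^{-\tau'})>1+e^{-L}$.

Put $f(u)=\overline F_1(e^u)$ and $g(w)=\overline F_2(e^w)$. Call $(u,w)$ a *level* if $f(u)=g(w)$, and call it *high* if this common value $p$ is small. Every large $u$ and every large $w$ belongs to a high level. At a level we have $\mathrm{VaR}_{1-p}(X_1)\le e^u\le\mathrm{VaR}_{1-p'}(X_1)$ for all $p'<p$, and likewise for $X_2$ and $e^w$. Consequently, at high levels, $\mathbb P(xe^{-u}X_1+ye^{-w}X_2>z)$ is at most $p$ if $\phi(x,y)<z$, and at least $p$ if $\phi(x,y)>z$.

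*Two inequalities.* Bounding the sum below by the maximum gives $f(u+\sigma)(1-g(w+\tau))+g(w+\tau)\le g(w)$. Thus, at high levels,
$$f(u+\sigma)\le2\big(g(w)-g(w+\tau)\big). \tag{A.14}$$
In the other direction, (3) with $z=1$ and $\varepsilon=e^{-L}$ gives
$$g(w)-g(w+\tau')\le f(u+\sigma')+f(u-L)\big(g(w-L)-g(w+\tau')\big).$$
Put $\mu(w)=g(w-L)-g(w)$. Sum the last inequality over levels $(u_j,w+j\tau')$ with $u_j\ge u$ and $0\le j<\nu$. This yields
$$\mu(w+L)\le\nu f(u+\sigma')+\nu f(u-L)\big(\mu(w)+\mu(w+L)\big).$$
Since $f(u-L)\to0$, at high levels we have
$$\tfrac12f(u+\sigma)\le\mu(w+L)\le2\nu\big(f(u+\sigma')+f(u-L)\mu(w)\big). \tag{A.15}$$
We distinguish two cases according to the behaviour of
$$T(u,w)=\frac{f(u-L)\wedge\mu(w)}{f(u+\sigma)} .$$

*Case 1: $T\to\infty$ as $p\to0$.* Then $f(u+\sigma)=o(f(u-L))$, and (A.15) gives $\mu(w+L)=o(\mu(w))$. As $g(w)=\sum_{j\ge1}\mu(w+jL)$, we obtain $g(w)=o(g(w-L))$. So $\overline F_k(\Lambda x)=o(\overline F_k(x))$ for $k=1,2$, where $\Lambda=e^{L+\sigma}$. For each $h$ it follows that $R_k(r+h)\le\Lambda R_k(r)$ eventually. Hence (A.13) holds.

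*Case 2: $T\le K$ at arbitrarily high levels, for some $K$.* Let $\Delta=\sigma'-\sigma$ and $N=\lfloor(L+\sigma)/\Delta\rfloor+1$. We may assume that $K\ge3\nu(8\nu)^N$. Put $K'=(K+3\nu)(8\nu)^N$.

Both $f(u-L)$ and $\mu(w)$ tend to zero. At a sufficiently high level with $T\le K'$, their product is therefore at most $f(u+\sigma)/(8\nu)$. Then (A.15) gives
$$f(u+\sigma)\le8\nu f(u+\sigma+\Delta),\qquad\mu(w+L)\le3\nu f(u+\sigma). \tag{A.16}$$

Start from a sufficiently high level $(u_0,w_0)$ with $T\le K$. By continuity there is a level $(u_1,w_1)$ with
$$u_0\le u_1\le u_0+L+\sigma,\qquad w_0\le w_1\le w_0+L,$$
where at least one of the upper bounds is attained. Every $u\in[u_0,u_1]$ belongs to a level with $w\in[w_0,w_1]$. At each of these levels the numerator of $T$ is at most
$$f(u_0-L)\wedge\big(\mu(w_0)+\mu(w_0+L)\big)\le(K+3\nu)f(u_0+\sigma).$$

Now go through the points $u=u_0+j\Delta\le u_1$, of which there are at most $N$. If $f(u_0+\sigma)\le(8\nu)^jf(u+\sigma)$, then $T\le K'$ at that level, and (A.16) gives the same inequality for $j+1$. By induction,
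$$f(u_0+\sigma)\le(8\nu)^Nf(u_1+\sigma).$$
Hence $T\le K'$ at all the intermediate levels, and (A.16) holds for every $u\in[u_0,u_1]$.

At the new level, either $f(u_1-L)=f(u_0+\sigma)$ or $\mu(w_1)=\mu(w_0+L)\le3\nu f(u_0+\sigma)$. Thus $T(u_1,w_1)\le3\nu(8\nu)^N\le K$, and the step can be repeated. Each step increases $u+w$ by at least $L$, so $p\to0$ and $u\to\infty$. The first inequality in (A.16) therefore holds for all large $u$, and $\overline F_1$ is dominatedly varying. □

### A.5 Proofs of the theorems

*Proof of Theorem 3.1.* Sufficiency in (ii) and the occurrence of all four types follow from Proposition 2.5 and Examples 4.5 and 4.6. It remains to show that a non-degenerate rule $\phi$ falls under one of the alternatives in (ii). If (A.13) holds, this is Lemma A.6. Otherwise, Lemma A.7 and its mirror image show that both tails are dominatedly varying.

In that case put $q_k(p)=\mathrm{VaR}_{1-p}(X_k)$, and consider the profiles $V_k=1/q_k$ at $\omega=0$. Dominated variation gives $q_k(cp)\ge2q_k(p)$ for some $c\in(0,1)$ and all small $p$. So the $V_k$ have positive increase. Together with (A.14), it also gives $g(w+\tau)\le(1-c')g(w)$ for some $c'\in(0,1)$ and large $w$. Hence $q_2((1-c')p)\le e^\tau q_2(p)$, so $V_2$ has bounded increase. By symmetry, so has $V_1$.

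Fix $a,b>0$, and put $Y_1=aX_1/q_1(p)$, $Y_2=bX_2/q_2(p)$ and $\Psi(x,y)=(x/a)\wedge(y/b)$. By the definition of the quantiles,
$$1/M_\Psi(t,p)=\inf\{z:\mathbb P(Y_1>z)+\mathbb P(Y_2>z)\le t\}.$$
At $z=\phi_{1-p}(a,b)$ the two probabilities add up to at most $p+p^2$. Conversely, the last term in (3) is $O(p^2)$, by dominated variation. For fixed $\delta,\varepsilon\in(0,1)$ and small $p$, we therefore have
$$\frac1{M_\Psi((1+\delta)p,p)}\le\phi_{1-p}(a,b)\le\frac1{M_\Psi((1-\delta)p,p)}+\varepsilon .$$
Thus (A.10) holds with constant $1/\phi(a,b)$.

Let $v_1,v_2$ be subsequential limits as in Lemma A.4. That lemma gives, for all $r,a,b>0$,
$$\phi(a,b)\le1\iff a\le\frac{v_1(s)}{v_1(r)}\ \text{ and }\ b\le\frac{v_2(r-s)}{v_2(r)}\ \text{ for some }s\in[0,r]. \tag{A.17}$$
For $\eta>0$, the maximum in Lemma A.3 formed with the admissible functions $v_1^\eta,v_2^\eta$ is therefore
$$a\vee b\vee\sup\{ax^\eta+by^\eta:\phi(x,y)\le1\}.$$
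It does not depend on $r$. For small $\eta$ it exceeds 1 at $(1,1)$. By Lemma A.3, $v_k(r)=r^{\xi_k}$ with $\xi_k>0$, and (A.17) shows that $\phi=\phi^{\mathrm I}_{\xi_1,\xi_2}$. By Proposition 2.4 the exponents do not depend on the subsequence. Hence $V_k$ varies regularly at zero with index $\xi_k$, that is, $X_k\in\mathcal P(\xi_k)$. □

*Proof of Theorem 3.2.* Sufficiency and occurrence follow from Proposition 2.5 and Example 4.5. By Lemma A.6, it remains to treat a rule $\phi$ that is not of type III when (A.13) fails.

Choose $\varepsilon\in(0,1)$ with $\phi(1,1)>1+5\varepsilon$. Put $\ell=\log(1/\varepsilon)$ and $\kappa=(1+3\varepsilon)/(1+2\varepsilon)$, and take $N$ with $\kappa^N\ge\varepsilon^{-2}$. For $p=e^{-r}$ and $0\le s\le1$, we have $I_k(sp)\le I_k((s\vee\varepsilon)p)\le(s+\varepsilon)pR_k(r+\ell)$. Hence
$$G_p(1,1)\le(1+2\varepsilon)\frac{Z(r+\ell)}{Z(r)}. \tag{A.18}$$

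Since (A.13) fails, there is $h\ge N\ell$ such that
$$Z(r-h)\le\varepsilon^2Z(r) \tag{A.19}$$
for arbitrarily large $r$. Take such an $r$, sufficiently large, and let $r'\in[r,r+N\ell]$. Then $Z(r'-2h)\le\varepsilon^2Z(r')$, so $R_j(r'-2h)\le\varepsilon R_j(r')$ for some $j$. Lemma A.2 gives $G_{e^{-r'}}(1,1)\ge1+3\varepsilon$. By (A.18), $Z(r'+\ell)\ge\kappa Z(r')$.

It follows that $Z(r+N\ell)\ge\varepsilon^{-2}Z(r)$, so (A.19) also holds at $r+N\ell$. By induction, $Z(r'+\ell)\ge\kappa Z(r')$ for all large $r'$.

Consequently, for each $\varepsilon'>0$ there is $h'$ such that $Z(r-h')\le(\varepsilon')^2Z(r)$ for all large $r$. Lemma A.2 now shows that $G_p\to\phi$ locally uniformly as $p\to0$. But $G_p$ is the function $H_p$ for the continuous profiles $I_1,I_2$ at $\omega=0$. By Lemma A.5, $\phi=\phi^{\mathrm{II}}_{\beta_1,\beta_2}$ is of type II, and $I_k(p)=\int_0^pU_k(1/u)\,du$ varies regularly at zero with index $\beta_k>0$.

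The Monotone Density Theorem (Bingham et al., 1987, Section 1.7) gives $U_k(1/p)\sim\beta_kI_k(p)/p$. Thus $U_k\in RV_{1-\beta_k}$, and $\beta_k\le1$ because $U_k$ is non-decreasing. □

## References

Aczél, J., Maksa, G., Ng, C.T., Páles, Z., 2001. A functional equation arising from ranked additive and separable utility. *Proc. Amer. Math. Soc.* 129, 989–998.

Asmussen, S., Hashorva, E., Laub, P.J., Taimre, T., 2017. Tail asymptotics of light-tailed Weibull-like sums. arXiv:1712.04070.

Balkema, A.A., Klüppelberg, C., Resnick, S.I., 1993. Densities with Gaussian tails. *Proc. London Math. Soc.* 66, 568–588.

Barbe, P., Fougères, A.-L., Genest, C., 2006. On the tail behavior of sums of dependent risks. *ASTIN Bulletin* 36, 361–373.

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. *Regular Variation*. Cambridge University Press.

Chen, Y., Cheung, K.C., Ling, H.K., Tang, Q., Yam, S.C.P., 2026. Asymptotic diversification of Value-at-Risk with heterogeneous tails. arXiv:2611.41694.

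Das, B., Kratz, M., 2020. Risk concentration under second order regular variation. *Extremes* 23, 381–410.

Degen, M., Lambrigger, D.D., Segers, J., 2010. Risk concentration and diversification: second-order properties. *Insurance Math. Econom.* 46, 541–546. arXiv:0910.2367.

Deny, J., 1960. Sur l'équation de convolution $\mu=\mu*\sigma$. *Séminaire Brelot–Choquet–Deny* 4, exposé 5.

Embrechts, P., Lambrigger, D.D., Wüthrich, M.V., 2009. Multivariate extremes and the aggregation of dependent risks: examples and counter-examples. *Extremes* 12, 107–127.

Feller, W., 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Lau, K.-S., Rao, C.R., 1984. Solution to the integrated Cauchy functional equation on the whole line. *Sankhyā A* 46, 311–318.

Malevergne, Y., Sornette, D., 2004. Value-at-Risk-efficient portfolios for a class of super- and sub-exponentially decaying assets return distributions. *Quantitative Finance* 4, 17–36.

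Mitra, A., Resnick, S.I., 2009. Aggregation of rapidly varying risks and asymptotic independence. *Adv. Appl. Probab.* 41, 797–828.

Pfeifer, D., Strassburger, D., 2008. Solvency II: stability problems with the SCR aggregation formula. *Scand. Actuar. J.* 2008, 61–77.

Rootzén, H., 1987. A ratio limit theorem for the tails of weighted sums. *Ann. Probab.* 15, 728–747.

Scholl, C., Paulusch, J., 2026. The fundamental matrix: diversification, the square-root formula, and manifolds of constant risk. arXiv:2612.13479.
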